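# Minimax-Optimal RCT-Based Treatment Effect Estimation Under Covariate Mismatch via Slope Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A large observational study (OS) can sharpen conditional average treatment effect (CATE) estimates from a randomized controlled trial (RCT), even when the two record different covariates, if both are embedded in a common space. The risk bound of Asiaee and Pal (2026) for this approach pays the full squared alignment error $r_\phi^2$ at every trial size $n$. We show that the true price is generally smaller. For general bounded function classes, our estimator S-CALM replaces the squared Lipschitz constant multiplying $r_\phi^2$ by the rate for learning the *slopes* of the outcome model from $nr_\phi^2$ observations. For $\beta$-Hölder models on a $d$-dimensional embedding, the alignment term becomes
$$r_\phi^2\,(1+nr_\phi^2)^{-\frac{2(\beta-1)}{2(\beta-1)+d}},$$
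which can be polynomially smaller than both $r_\phi^2$ and the trial-only rate. Conditional-mean alignment reduces it further. In the Hölder model we prove matching lower bounds, without logarithmic gaps, jointly in the two sample sizes, the two sufficiency gaps, the overlap and the alignment error.

## 1 Introduction

Choosing a treatment for an individual patient requires the CATE,
$$\tau^r(x)=\mathbb E[Y(1)-Y(-1)\mid X^r=x,\ S=r].$$
An RCT ($S=r$) identifies this function but seldom enrolls enough participants to estimate it well. An OS ($S=o$) has the sample size, but it may be confounded and usually records different covariates.

Asiaee and Pal (2026) address this mismatch with CALM. Two encoders map the sources into one embedding space. An outcome model, or *head*, is fitted on the OS embeddings, frozen, and then corrected with trial data.

**The misalignment barrier.** The encoders do not place a given patient at the same point. If $r_\phi^2$ is the mean squared distance between the two positions, the CALM bound contains a multiple of $r_\phi^2$. It therefore certifies a gain only when $r_\phi^2$ is already below the trial-only risk.

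**Repairing a head is easier than relearning it.** The OS reveals the value of the head at a point near each trial embedding. The trial has to supply only the increment between the two points. Because the step is short, a coarse description of the slope determines this increment accurately.

**Our contribution: slope calibration.** S-CALM groups the possible heads by their slopes, fits one head per group on the OS, and lets the trial choose among the fits. We prove three results.

1. **A sharper general risk bound.** Theorem 1 reduces the alignment term and caps every transfer cost by the corresponding trial-only rate. The estimator needs no knowledge of the alignment error, the sufficiency gaps or the overlap.
2. **Matching lower bounds.** Theorem 2 shows that every term is necessary for Hölder classes.
3. **A polynomial-time estimator.** Proposition 6 attains the new rate by matching and linear regression, when the OS embedding is exactly sufficient and the overlap constant is bounded.

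**Relation to CALM.** We work in the model of Asiaee and Pal, with fixed encoders as in their assumptions. Their estimator can be included among our candidates, so S-CALM inherits its guarantees up to a sample split. A new estimator is needed: a frozen head with a fixed finite-dimensional correction does pay order $r_\phi^2$ (Proposition 4).

## 2 Related Work

Calibrated borrowing was developed for a shared covariate space by Asiaee et al. (2025). It was extended to mismatched covariates through imputation by Pal et al. (2026) and through embeddings by Asiaee and Pal (2026). Karlsson et al. (2025) and Jung and Yang (2026) give safeguards relative to trial-only learners. With a known propensity, orthogonal learning removes nuisance bias from the final regression (Foster and Syrgkanis, 2023). It does not control the approximation error of a class built around a transferred head, which is where misalignment enters.

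The closest recent transfer bounds take the smaller of two quantities. Kwon and Ham (2026) transfer a black box across feature sets using paired features, and pay the minimum of the squared residual and the rate for estimating it. Zhou (2026) shows that $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$ is the leading minimax term for a black box with error $\delta$; see also Cai and Pu (2024). Applied to CALM, this approach yields $\min\{r_\phi^2,n^{-2\beta/(2\beta+d)}\}$. For every $\beta>1$, our rate improves on this minimum by a polynomial factor over a range of $r_\phi$.

Transport-based domain adaptation bounds add a Wasserstein term to the source risk (Redko et al., 2017). Rates faster than either sample gives alone are known under other forms of covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026). To our knowledge, neither line of work gives the optimal dependence on an alignment error.

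Several of our tools are borrowed. Fitting one function per cell and then aggregating is the aggregation-of-leaders scheme of Rakhlin et al. (2017). Within cells we use the disagreement-based regression of Amortila et al. (2024), and across cells the Q-aggregation of Lecué and Rigollet (2014). The estimator in Section 6 has the form of bias-corrected matching (Abadie and Imbens, 2011). The new step is to form the cells in derivative seminorms, so that a fit on one population extrapolates to the other.

## 3 Problem Setup and Background

### 3.1 Notation and Data Structure

We observe $n\ge2$ i.i.d. trial records $(X^r,A,Y)$ and, independently, $N\ge1$ i.i.d. OS records $(X^o,A,Y)$. Here $A\in\{-1,1\}$, $X^r=(U,Z)$ and $X^o=(Z,V)$. Write $\mathbb E_s$ for expectation in source $s$, and set $\mu_a^s(X^s)=\mathbb E_s[Y\mid X^s,A=a]$.

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L_2$ norm in the trial population. The loss is $\Delta_2^2(f,\tau^r)=\|f-\tau^r\|^2$. For a class $\mathcal A$, set $\Delta_2^2(\mathcal A,g)=\inf_{f\in\mathcal A}\|f-g\|^2$.

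The encoders $\phi^r,\phi^o$ are fixed, or trained on separate data on which we condition. They take values in a convex set $\mathcal H\subset\mathbb R^d$ with nonempty interior. Put $H^s=\phi^s(X^s)$. For a trial unit, let $H^*=\phi^o(Z,V^*)$, where $V^*$ is its unobserved value of $V$. The alignment error is
$$r_\phi^2=\mathbb E_r|H^*-H^r|^2 .$$

### 3.2 Pseudo-Outcomes

Let $\pi_a$ be the trial propensity. For any fixed augmentation $m$, randomization gives
$$\mathbb E_r[\psi\mid X^r]=\tau^r(X^r),\qquad \psi=\frac{A\,(Y-m(X^r))}{\pi_A(X^r)}. \tag{1}$$
Hence the squared prediction risk of $f$ for $\psi$ equals $\|f-\tau^r\|^2$ plus a constant.

### 3.3 The CALM Pipeline and Its Bound

CALM uses a head class $\mathcal M_a$ and a discrepancy class $\mathcal D_a$ on $\mathcal H$, and a correction class $\mathcal D$ of functions of $X^r$. The fitted heads and discrepancies give a preliminary CATE $\tilde\tau$. The final regression is over $\mathcal F=\tilde\tau+\mathcal D$. Theorem 1 of Asiaee and Pal (2026) bounds the loss, with probability $1-\gamma$, by
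$$\Delta_2^2(\mathcal F,\tau^r)+C\Big[\epsilon_{\rm suff}^2+(L_\mu+L_\delta)^2r_\phi^2+\sum_a\mathfrak R_N^2(\mathcal M_a)+\sum_a\mathfrak R_n^2(\mathcal D_a)+\mathfrak R_n^2(\mathcal F)+\frac{\log(1/\gamma)}n\Big]. \tag{2}$$
Here $\epsilon_{\rm suff}$ measures the information lost by embedding, $L_\mu,L_\delta$ are Lipschitz constants, and $\mathfrak R$ is Rademacher complexity.

The terms $\mathfrak R^2$ should be read as regression rates for their classes. With unlocalized complexities and a uniform constant, no estimator satisfies (2) for all classes (Remark 8). We use entropy-based rates instead.

## 4 S-CALM: Slope-Calibrated CATE Estimation

### 4.1 Core Idea: From One Head to a Short List

Let $g$ be the true head and $\hat g$ an OS fit. The error at $H^r$ differs from the error at $H^*$ by at most $\operatorname{Lip}(\hat g-g)\,|H^*-H^r|$. The OS alone cannot make this Lipschitz constant small, because it may say nothing about slopes in directions leaving its support.

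Split the head class into $2^k$ cells of Lipschitz diameter $\ell$, and fit a head in each. The fit in the correct cell has extrapolation error at most $\ell r_\phi$. The trial can compete with that fit at cost $k/n$. The price of misalignment is thus $\ell^2r_\phi^2+k/n$, and freezing a single head is the case $k=0$.

### 4.2 Assumptions

**Assumption 1 (Valid trial).** Consistency holds, and trial treatment is randomized given $X^r$ with known propensities in $[\rho,1-\rho]$, where $\rho>0$.

**Assumption 2 (Sufficiency and shift).** For each arm there are $g_a\in\mathcal M_a$ and $\delta_a\in\mathcal D_a$ with
$$\mathbb E_o\big(\mu_a^o(X^o)-g_a(H^o)\big)^2\le\epsilon_o^2,\qquad \big\|\mu_a^r(X^r)-(g_a+\delta_a)(H^r)\big\|^2\le\epsilon_r^2 .$$

**Assumption 3 (Envelopes and alignment).** The outcome and all members of $\mathcal M_a,\mathcal D_a,\mathcal D$ are bounded by $1$ in absolute value. Members of $\mathcal M_a$ are $L_\mu$-Lipschitz, and $r_\phi<\infty$.

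With $\epsilon_o=\epsilon_r=\epsilon_{\rm suff}$, these follow from the conditions of Asiaee and Pal after rescaling and discarding heads that are not $L_\mu$-Lipschitz. We do not need $\delta_a$ to be Lipschitz. The part of the CATE missed by the embedding is
$$e=\tau^r-\sum_a a\,(g_a+\delta_a)\circ\phi^r,\qquad \|e\|\le2\epsilon_r .$$

**Overlap.** Let $\kappa_a\in[1,\infty]$ be the smallest constant such that, for all measurable $B$,
$$\mathbb P_r(H^*\in B)\le\kappa_a\,\mathbb P_o(H^o\in B,\ A=a).$$
We allow $\kappa_a=\infty$. If the populations share the law of $(Z,V)$, then $\kappa_a$ is at most the inverse of the smallest OS propensity. In (2), poor overlap is absorbed by the data-dependent term $\Delta_2^2(\mathcal F,\tau^r)$.

**Systematic and random misalignment.** Define
$$b_\phi^2=\mathbb E_r\big|\mathbb E_r[H^*-H^r\mid X^r]\big|^2,\qquad v_\phi=\big\|\mathbb E_r[\,|H^*-H^r|^2\mid X^r]\big\|.$$
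Then $b_\phi^2\le r_\phi^2\le v_\phi$. Conditional-mean alignment, $H^r=\mathbb E_r[H^*\mid X^r]$, gives $b_\phi=0$. If the conditional mean squared mismatch is constant, then $v_\phi=r_\phi^2$.

### 4.3 The S-CALM Algorithm

Write $[f]_0=\sup|f|$, $[f]_1=\operatorname{Lip}(f)$ and $[f]_2=\operatorname{Lip}(\nabla f)$. The last is infinite if $f$ is not differentiable. For an integer $k\ge0$, let
$$\ell_{q,k}(\mathcal A)=\inf\{\ell:\ \mathcal A\text{ splits into at most }2^k\text{ cells of }[\cdot]_q\text{-diameter at most }\ell\}.$$
Fix a partition $\Pi_{q,k}(\mathcal A)$ into at most $2^k$ cells of diameter at most $2\ell_{q,k}(\mathcal A)$. It exists even when the infimum is zero, since $\mathcal A$ then has no $2^k+1$ members at pairwise positive distances.

Each candidate below carries an integer *cost*.

**Stage 1: Slope cells.** For each arm and each $0\le k_1,k_2\le n$, form all nonempty intersections $\mathcal G$ of a cell of $\Pi_{1,k_1}(\mathcal M_a)$ with a cell of $\Pi_{2,k_2}(\mathcal M_a)$.

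**Stage 2: OS fits within each cell.** For $0\le j\le n$, put $t_j=2^j/\sqrt n$. Let $\mathcal G_j\subset\mathcal G$ be a smallest $t_j$-net of $\mathcal G$ in $[\cdot]_0$, skipping $j$ if no finite net exists. With $t=t_j$, define
$$\Gamma(f,f')=\frac1N\sum_{i\in{\rm OS}:\,A_i=a}\mathbf 1\{|f-f'|(H_i^o)>4t\}\Big[(Y_i-f(H_i^o))^2-(Y_i-f'(H_i^o))^2\Big].$$
Compute
$$\hat g\in\arg\min_{f\in\mathcal G_j}\ \max_{f'\in\mathcal G_j}\Gamma(f,f'), \tag{3}$$
and give it cost $k_1+k_2+j$.

**Stage 3: Candidate CATEs.** For a class $\mathcal A$, let $\mathcal N(\mathcal A)$ list one member of each cell of $\Pi_{0,k}(\mathcal A)$, at cost $k$, for $0\le k\le n$. Form all functions
$$\sum_a a\,(g_a'+\delta_a')\circ\phi^r+e',$$
where $g_a'$ is a Stage 2 fit or belongs to $\mathcal N(\mathcal M_a)$, $\delta_a'\in\mathcal N(\mathcal D_a)$, and $e'$ belongs to $\mathcal N(\mathcal D)$ or is zero at cost $0$. Costs add.

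Include, at cost $0$, any two *pilots* $\hat\tau_1,\hat\tau_2$ computed from the OS and the first $\lfloor n/2\rfloor$ trial units. Natural choices are CALM and a trial-only learner. Truncate all candidates to $[-2,2]$.

**Stage 4: Trial calibration.** On the remaining $n_2$ trial units, form the pseudo-outcomes (1), using any $|m|\le1$ built from the other data. Let $\hat R$ be their empirical squared loss. Give candidate $f_i$ prior probability $p_i\propto4^{-{\rm cost}(f_i)}$. Return $\hat\tau=\sum_i\hat\theta_if_i$, where $\hat\theta$ minimizes over the simplex
$$\tfrac12\hat R\Big(\sum_i\theta_if_i\Big)+\tfrac12\sum_i\theta_i\hat R(f_i)+\frac{\lambda}{n_2}\sum_i\theta_i\log\frac1{p_i},\qquad\lambda=321(2/\rho)^2. \tag{4}$$

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Risk Bound for S-CALM

For real $m>0$, define
$$\mathfrak C_m^{(q)}(\mathcal A)=\inf_{k\ge0}\Big\{\ell_{q,k}(\mathcal A)^2+\frac km\Big\}.$$
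The quantity $\mathfrak C_m=\mathfrak C_m^{(0)}$ is the usual entropy rate for regression with $m$ observations. The cases $q=1,2$ are its analogues for slopes and curvatures. Set
$$\Psi_{a,q}(w)=w^2\,\mathfrak C^{(q)}_{nw^2}(\mathcal M_a)=\inf_{k\ge0}\Big\{w^2\ell_{q,k}(\mathcal M_a)^2+\frac kn\Big\},$$
with $\Psi_{a,q}(0)=0$ and $\Psi_{a,q}(\infty)=\infty$. The transfer cost of arm $a$ is
$$\mathcal T_a=\underbrace{\kappa_a\epsilon_o^2}_{\text{OS suff.}}+\underbrace{\mathfrak C_{N/\kappa_a}(\mathcal M_a)}_{\text{OS}}+\underbrace{\min\big\{\Psi_{a,1}(r_\phi),\ \Psi_{a,1}(b_\phi)+\Psi_{a,2}(v_\phi)\big\}}_{\text{alignment}},$$
with $\mathcal T_a=\infty$ when $\kappa_a=\infty$.

**Theorem 1 (Risk bound for S-CALM).** *Under Assumptions 1–3, there is a constant $C$ depending only on $\rho$ such that, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\Delta_2^2(\hat\tau,\tau^r)\le\min\big\{C\mathcal B,\ \Delta_2^2(\hat\tau_1,\tau^r),\ \Delta_2^2(\hat\tau_2,\tau^r)\big\}+C\,\frac{\log(2/\gamma)}n,$$
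*where*
$$\mathcal B=\min\big\{\epsilon_r^2,\ \Delta_2^2(\mathcal D,e)+\mathfrak C_n(\mathcal D)\big\}+\sum_a\mathfrak C_n(\mathcal D_a)+\sum_a\min\big\{\mathfrak C_n(\mathcal M_a),\ \mathcal T_a\big\}.$$
*The same bound holds if each $\mathcal T_a$ is computed with $H^*$ replaced by any $\mathcal H$-valued random vector jointly distributed with $X^r$ and having finite alignment error.*

**Interpretation.** The factor $(L_\mu+L_\delta)^2$ in (2) is replaced by $\mathfrak C^{(1)}_{nr_\phi^2}(\mathcal M_a)$, which is at most $4L_\mu^2$ and is nonincreasing in $n$. The trial sufficiency gap and the correction cost enter through their minimum rather than their sum. The bound $\mathcal B$ has no data-dependent approximation term.

The last sentence of the theorem allows $r_\phi$ to be replaced by the Wasserstein-2 distance between the laws of $H^*$ and $H^r$. It also allows the choice $H^*=H^r$, which removes the alignment term when the trial embeddings themselves overlap the OS embeddings.

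### 5.2 Minimax Optimality

Let $\mathcal C_D^\eta$ be the unit Hölder ball on $[0,1]^D$. Its members have all partial derivatives of order at most $\lceil\eta\rceil-1$ bounded by $1$, and those of the highest order are $(\eta-\lceil\eta\rceil+1)$-Hölder with constant $1$.

Take $U,V\in[0,1]^d$, $X^r\in[0,1]^p$, $\phi^r(X^r)=U$, $\phi^o(X^o)=V$ and $\pi_a=1/2$. Let
$$\mathcal M_a=\mathcal C_d^\beta,\qquad\mathcal D_a=\mathcal C_d^\alpha,\qquad\mathcal D=\mathcal C_p^\nu,\qquad\alpha,\nu>0 .$$
Given $\epsilon_o,\epsilon_r\ge0$ and $2\le\kappa<\infty$, consider all laws satisfying Assumptions 1–3 with $e\in\mathcal D$ and $\kappa_{\pm1}\le\kappa$. Define
$$\mathfrak a_q(w)=w^2(1+nw^2)^{-\frac{2(\beta-q)}{2(\beta-q)+d}} .$$
We study two submodels.

- In $\mathcal P_1$, $\beta\ge1$ and $r_\phi\le r$. Put $\mathfrak a=\mathfrak a_1(r)$.
- In $\mathcal P_2$, $\beta\ge2$, $b_\phi\le b$ and $v_\phi\le v$, where $b^2\le v$. Put $\mathfrak a=\mathfrak a_1(b)+\mathfrak a_2(v)$.

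**Theorem 2 (Minimax rate).** *For $\mathcal P\in\{\mathcal P_1,\mathcal P_2\}$, the minimax risk $\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\,\Delta_2^2(\hat\tau,\tau^r)$ is bounded above and below by constant multiples of*
$$\mathcal R=\min\Big\{\epsilon_r^2,\ n^{-\frac{2\nu}{2\nu+p}}\Big\}+n^{-\frac{2\alpha}{2\alpha+d}}+\min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ \kappa\epsilon_o^2+\Big(\frac\kappa N\Big)^{\frac{2\beta}{2\beta+d}}+\mathfrak a\Big\}.$$
*The constants depend only on $(d,p,\alpha,\beta,\nu)$. S-CALM attains this rate without knowing $\epsilon_o,\epsilon_r,\kappa,r,b$ or $v$.*

### 5.3 Comparison with Frozen-Head Borrowing

**Corollary 3 (Improvement over the CALM bound).**

1. *If $\kappa_{\pm1}\le\kappa$ and $\epsilon_o,\epsilon_r\le\epsilon_{\rm suff}$, then*
$$\mathcal B\lesssim\kappa\epsilon_{\rm suff}^2+L_\mu^2r_\phi^2+\kappa\sum_a\mathfrak C_N(\mathcal M_a)+\sum_a\mathfrak C_n(\mathcal D_a).$$
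2. *For any fixed class $\mathcal M_a$ that is totally bounded in $[\cdot]_1$, $\Psi_{a,1}(r_\phi)=o(r_\phi^2)$ as $nr_\phi^2\to\infty$.*
3. *In $\mathcal P_1$, $\mathfrak a_1(r)=o(n^{-2\beta/(2\beta+d)})$ if and only if $r=o(n^{-1/(2\beta+d)})$.*

By part 3, the embeddings need only agree to within the bandwidth of a trial-only smoother. The term in (2) requires the stronger condition $r=o(n^{-\beta/(2\beta+d)})$.

For example, let $\beta=d=2$, $\alpha=5$, $\epsilon_o=\epsilon_r=0$, $\kappa=2$ and $N\ge n^{5/4}$.

| Alignment | Term $r^2$ in (2) | Trial-only rate | Theorem 2 |
|---|---|---|---|
| $r=n^{-1/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-5/6}$ |
| $r=n^{-1/4}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ |
| $r=n^{-1/4}$, $b=0$, $v=r^2$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-5/6}$ |

**Proposition 4 (A frozen head pays $r^2$).** *Suppose an estimator takes values in $F+\mathcal S$, where the function $F$ and the linear space $\mathcal S$ depend only on the OS, and $\dim\mathcal S\le K$ for some $K\ge1$. For $r\le1$ and all $n,N$, its worst-case risk over $\mathcal P_1$ is at least $c_Kr^2$, where $c_K>0$ does not depend on $n,N,r$. This holds even over the laws with $\delta_a=e=0$ and no sufficiency gaps.*

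This covers CALM with fixed encoders and finite-dimensional linear discrepancy and correction classes.

### 5.4 Negative-Transfer Protection

However poor the overlap or alignment, the head term in $\mathcal B$ is at most its trial-only value $\sum_a\mathfrak C_n(\mathcal M_a)$. Theorem 1 also compares S-CALM with both half-sample pilots, with leading constant one and remainder of order $\log(2/\gamma)/n$. This second guarantee is the standard benefit of Q-aggregation.

### 5.5 Specialization to Sparse Linear Models

**Corollary 5 (Linear heads).** *Let $\mathcal H$ be the Euclidean unit ball and let all heads be affine. The alignment term in $\mathcal T_a$ is then at most $\Psi_{a,1}(b_\phi)$.*

1. *It vanishes if $\phi^o$ is linear, $\mathbb E_r[V^*\mid X^r]=\Lambda Z$ and $\phi^r(X^r)=\phi^o(Z,\Lambda Z)$.*
2. *For $\mathcal M_a=\{h\mapsto\theta^\top h:\sum_i|\theta_i|\le1\}$, it is at most $C\min\{b_\phi^2,\ b_\phi\sqrt{\log(2d)/n}\}$.*

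Part 1 is the bounded analogue of the linear model of Asiaee and Pal. Their bound for that model has a nonvanishing term proportional to $\operatorname{tr}\Sigma_{V\mid Z}$, which is absent here.

## 6 Practical Implementation

The list in Section 4.3 can be exponentially large. In $\mathcal P_1$ with $\epsilon_o=0$, the following construction avoids it.

**Local OS fits.** Divide $[0,1]^d$ into $J^d$ equal cubes, where $J=\lceil N^{1/(2\beta+d)}\rceil$. Let $\Phi(x)$ list the $D_0$ monomials of degree less than $\beta$, in coordinates that rescale the cube containing $x$ to $[0,1]^d$.

Fix an arm $a$ and a cube $I$ containing $N_I$ OS units of that arm. With sums over those units, set $G_I={\rm Id}+\sum_i\Phi(V_i)\Phi(V_i)^\top$. For $x\in I$, let
$$\hat g_a(x)=\Phi(x)^\top G_I^{-1}\sum_i\Phi(V_i)Y_i,\qquad\sigma_a(x)=(1+N_IJ^{-2\beta})\,\Phi(x)^\top G_I^{-1}\Phi(x).$$
Truncate $\hat g_a$ to $[-1,1]$. The score $\sigma_a(x)$ measures the uncertainty of the fit at $x$.

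**Matching.** Put $K=\lceil(1+nr^2)^{1/(2\beta-2+d)}\rceil$. Let $T_a(x)$ minimize, to within $1/n$,
$$x'\mapsto\sigma_a(x')+K^{2-2\beta}|x-x'|^2 .$$
Thus $T_a(x)$ is a point near $x$ where the OS fit is reliable.

**Regression on increments.** Let $\mathcal S_K$ be spanned by the tensor-product hat functions on the grid of mesh $1/K$, multiplied by polynomials of degree less than $\beta$. Regress $2AY-\sum_aa\,\hat g_a(T_a(U))$ on the span of:

- the increments $c(U)-c(T_a(U))$, for $c\in\mathcal S_K$ and $a=\pm1$;
- piecewise polynomials in $U$ of degree less than $\alpha$, on $\lceil n^{1/(2\alpha+d)}\rceil^d$ equal cubes;
- if $\epsilon_r^2>n^{-2\nu/(2\nu+p)}$, piecewise polynomials in $X^r$ of degree less than $\nu$, on $\lceil n^{1/(2\nu+p)}\rceil^p$ equal cubes.

Use the leverage-adjusted least squares of Forster and Warmuth (2002). If $\kappa N^{-2\beta/(2\beta+d)}+\mathfrak a_1(r)>n^{-2\beta/(2\beta+d)}$, drop the OS offset and replace the increments by piecewise polynomials in $U$ of degree less than $\beta$ on $\lceil n^{1/(2\beta+d)}\rceil^d$ equal cubes.

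**Proposition 6 (Polynomial-time rate).** *In $\mathcal P_1$ with $\epsilon_o=0$ and known $r,\epsilon_r,\kappa$, this estimator has expected loss at most $C\kappa\mathcal R$, where $C$ depends only on $(d,p,\alpha,\beta,\nu)$. For fixed values of these five parameters, it can be evaluated in time polynomial in $n$ and $N$.*

## 7 Conclusion

The price of misalignment is governed by how hard it is to learn the slopes of the outcome model from the trial. This gives a risk bound for general classes and the exact minimax order for Hölder classes.

The results have three limits. They condition on the encoders and do not analyze how these are trained. They use uniform-norm entropies, which can exceed distribution-dependent complexities, and we prove optimality only in the Hölder models. Finally, the polynomial-time guarantee does not cover an OS sufficiency gap or the second-order rate in $\mathcal P_2$.

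## Appendix A: Proofs

We use four published results.

**(F1)** (Lecué and Rigollet, 2014, Theorem A.) Suppose the responses and a fixed finite dictionary are bounded by $B$, and let $R$ be the squared prediction risk. From $n_2$ i.i.d. observations, the aggregate (4) with $\lambda>320B^2$ has risk at most $\min_i\{R(f_i)+\lambda\log(1/p_i)/n_2\}+2\lambda x/n_2$, with probability at least $1-e^{-x}$.

**(F2)** (Kolmogorov–Tikhomirov; van der Vaart and Wellner, 1996, Theorem 2.7.1.) For $\eta>0$, the uniform-norm entropy of $\mathcal C_D^\eta$ at scale $t$ is at most $Ct^{-D/\eta}$. Hence $\ell_{0,k}(\mathcal C_D^\eta)\lesssim(1+k)^{-\eta/D}$.

**(F3)** (Assouad; Tsybakov, 2009, Theorem 2.12.) Suppose laws $P_\omega$, $\omega\in\{\pm1\}^M$, have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has expected Hamming error at least $M/4$ for some $\omega$.

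**(F4)** (Forster and Warmuth, 2002.) For $n$ i.i.d. observations with arbitrary features in $\mathbb R^D$ and responses bounded by $B$, their closed-form predictor has expected squared risk at most that of the best linear predictor plus $2B^2D/n$.

### A.1 Fitting Within a Cell

The next lemma adapts the argument of Amortila et al. (2024) to allow an $L_2$ sufficiency gap.

**Lemma 7.** *Let $\kappa_a<\infty$. Let $\mathcal G'\subset\mathcal M_a$ be a fixed finite set containing some $g_0$ with $[g_0-g_a]_0\le t$, and let $\hat g$ solve (3) over $\mathcal G'$. With probability at least $1-\gamma'$,*
$$\|(\hat g-g_a)(H^*)\|^2\le50t^2+32\kappa_a\eta,\qquad\eta=4\epsilon_o^2+\frac{70\log(|\mathcal G'|/\gamma')}N .$$

*Proof.* For $f\in\mathcal G'$, put
$$u_f=(f-g_0)\mathbf 1\{|f-g_0|>4t\},\qquad D_f=\mathbb E_o[\mathbf 1\{A=a\}u_f(H^o)^2].$$
Then $\Gamma(f,g_0)$ is an average of $N$ independent copies of $\xi=\mathbf 1\{A=a\}\,u_f\,(f+g_0-2Y)$. We have $|\xi|\le8$ and $\mathbb E\xi^2\le16D_f$.

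By the definition of $\mu_a^o$,
$$\mathbb E\xi=D_f-2\mathbb E_o[\mathbf 1\{A=a\}u_f(g_a-g_0)]-2\mathbb E_o[\mathbf 1\{A=a\}u_f(\mu_a^o-g_a)].$$
The threshold gives $2t|u_f|\le u_f^2/2$. Together with Cauchy–Schwarz, this yields
$$\mathbb E\xi\ge D_f/2-2\epsilon_o\sqrt{D_f}\ge D_f/4-4\epsilon_o^2 .$$

Let $x=\log(|\mathcal G'|/\gamma')$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma'$, every $f\in\mathcal G'$ satisfies
$$\Gamma(f,g_0)\ge\frac{D_f}4-4\epsilon_o^2-\sqrt{\frac{32D_fx}N}-\frac{16x}{3N}\ge\frac{D_f}8-\eta .$$
Since $\Gamma$ is antisymmetric, $\max_f\Gamma(g_0,f)\le\eta$ on this event. By (3), $\Gamma(\hat g,g_0)\le\eta$, so $D_{\hat g}\le16\eta$. The claim follows from $|\hat g-g_a|\le5t+|u_{\hat g}|$ and $\|u_{\hat g}(H^*)\|^2\le\kappa_aD_{\hat g}$. ∎

### A.2 Proof of Theorem 1

*Step 1 (Trial calibration).* The weights $4^{-\rm cost}$ sum to at most $2$ over each list $\mathcal N(\mathcal A)$. Over the Stage 2 fits of one arm, they sum to at most
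$$\sum_{k_1,k_2,j\ge0}2^{k_1+k_2}4^{-k_1-k_2-j}<6 .$$
The total over all candidates is therefore at most $8^2\cdot2^2\cdot3+2=770$. It follows that $\log(1/p_i)\le{\rm cost}(f_i)\log4+\log770$.

Condition on the OS and the first part of the trial. Apply (F1) with $B=2/\rho$, and use (1) and $n_2\ge n/2$. With probability at least $1-\gamma/2$,
$$\|\hat\tau-\tau^r\|^2\le\min_i\Big\{\|f_i-\tau^r\|^2+C\,\frac{{\rm cost}(f_i)}n\Big\}+C\,\frac{\log(2/\gamma)}n. \tag{5}$$
Truncation cannot increase the loss, because $|\tau^r|\le2$. This proves both pilot bounds.

The loss never exceeds $16$, so we may assume $\mathcal B<1$. Every finite infimum over $k$ in Section 5.1 is attained. If such an infimum has penalty $k/n$ and value below $1$, its minimizer satisfies $k\le n$. In particular, if $\mathfrak C_n(\mathcal A)<1$, each $f\in\mathcal A$ has an $f'\in\mathcal N(\mathcal A)$ with
$$[f-f']_0^2+{\rm cost}(f')/n\le4\,\mathfrak C_n(\mathcal A). \tag{6}$$

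*Step 2 (Extrapolation).* For bounded Lipschitz $f$, the triangle inequality gives
$$\|f(H^r)\|\le\|f(H^*)\|+r_\phi[f]_1 . \tag{7}$$
If also $[f]_2<\infty$, convexity of $\mathcal H$ gives
$$\big|f(H^*)-f(H^r)-\nabla f(H^r)^\top(H^*-H^r)\big|\le\tfrac12[f]_2|H^*-H^r|^2 .$$
Take the conditional expectation given $X^r$, and then the $L_2$ norm. By $|\nabla f|\le[f]_1$ and Jensen's inequality, whenever $v_\phi<\infty$,
$$\|f(H^r)\|\le\|f(H^*)\|+b_\phi[f]_1+\tfrac12v_\phi[f]_2 . \tag{8}$$

*Step 3 (A good head on the list).* Fix $a$. We claim that, with probability at least $1-\gamma/4$, some listed head $g_a'$ satisfies
$$\|(g_a'-g_a)(H^r)\|^2+\frac{{\rm cost}(g_a')}n\lesssim\min\{\mathfrak C_n(\mathcal M_a),\mathcal T_a\}+\frac{\log(2/\gamma)}n. \tag{9}$$
If $\mathfrak C_n(\mathcal M_a)\le\mathcal T_a$, this follows from (6). Otherwise $\mathcal T_a<1$ and $\mathfrak C_{N/\kappa_a}(\mathcal M_a)<\mathfrak C_n(\mathcal M_a)$. Since $\mathfrak C_m$ is nonincreasing in $m$, this forces $\kappa_a/N<1/n$.

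Write $\ell_{q,k}=\ell_{q,k}(\mathcal M_a)$. If the alignment minimum in $\mathcal T_a$ equals $\Psi_{a,1}(r_\phi)$, let $k_1$ attain it and put $k_2=0$. Otherwise $0<v_\phi<\infty$, and we let $k_1,k_2$ attain $\Psi_{a,1}(b_\phi)$ and $\Psi_{a,2}(v_\phi)$. Let $\mathcal G$ be the corresponding Stage 1 cell containing $g_a$.

Let $k_0$ attain $\mathfrak C_{N/\kappa_a}(\mathcal M_a)$, and let $j\ge0$ be the smallest integer with $t_j\ge2\ell_{0,k_0}$. Since $\ell_{0,k_0}<1$, we have $j\le n$. Moreover,
$$j/n\le t_j^2\le16\ell_{0,k_0}^2+1/n .$$
Choosing one member of $\mathcal G$ from each cell of $\Pi_{0,k_0}(\mathcal M_a)$ that meets it gives a $t_j$-net. Hence $|\mathcal G_j|\le2^{k_0}$.

None of these choices depends on the data. Lemma 7 with $\gamma'=\gamma/4$ therefore shows that the fit $\hat g$ over $\mathcal G_j$ satisfies
$$\|(\hat g-g_a)(H^*)\|^2+\frac jn\lesssim\kappa_a\epsilon_o^2+\mathfrak C_{N/\kappa_a}(\mathcal M_a)+\frac{\log(2/\gamma)}n .$$
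Both $\hat g$ and $g_a$ lie in $\mathcal G$, so $[\hat g-g_a]_q\le2\ell_{q,k_q}$ for $q=1,2$. Apply (7) in the first case and (8) in the second. Squaring and adding $(k_1+k_2)/n$ proves (9).

*Step 4 (Assembly).* Choose $g_a'$ by (9) and $\delta_a'$ by (6). If the first minimum in $\mathcal B$ equals $\epsilon_r^2$, take $e'=0$ and use $\|e\|\le2\epsilon_r$. Otherwise choose $f\in\mathcal D$ with $\|f-e\|^2\le\Delta_2^2(\mathcal D,e)+1/n$, and obtain $e'$ from $f$ by (6).

By the triangle inequality, the resulting candidate has loss plus ${\rm cost}/n$ at most $C(\mathcal B+\log(2/\gamma)/n)$. Substitute this into (5). The three failure probabilities sum to $\gamma$.

The estimator never uses $H^*$, and Step 3 uses only the joint law of $(H^*,X^r)$, separately for each arm. This proves the last assertion. ∎

### A.3 Proof of Theorem 2

*Step 1 (Upper bound).* For $q\in\{0,1,2\}$ with $q\le\beta$,
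$$\ell_{q,k}(\mathcal C_d^\beta)\lesssim(1+k)^{-(\beta-q)/d}.$$
If $q=\beta$, this holds because $[\cdot]_q$ is bounded on the ball. If $q<\beta$, each of the $d^q$ partial derivatives of order $q$ lies in $\mathcal C_d^{\beta-q}$. Apply (F2) to each with index $\lfloor k/d^q\rfloor$, and take the common refinement. This suffices because $[f]_q$ is at most $d$ times the largest uniform norm of these derivatives.

Choosing $k=\lfloor m^{d/(2(\beta-q)+d)}\rfloor$ gives, for all $m>0$,
$$\mathfrak C_m^{(q)}(\mathcal C_d^\beta)\lesssim(1+m)^{-\frac{2(\beta-q)}{2(\beta-q)+d}} .$$
Thus $\Psi_{a,q}\lesssim\mathfrak a_q$. The case $q=0$ applies equally to $\mathcal D_a$ and $\mathcal D$, so $\mathcal B\lesssim\mathcal R$. Integrate the tail bound of Theorem 1 and use $1/n\le\mathcal R$.

*Step 2 (A common hypercube).* For $D\in\{d,p\}$, fix a smooth $\chi:\mathbb R^D\to[0,1]$ that has compact support in $(0,1)^D$ and equals $1$ on $[1/4,3/4]^D$. For $\zeta\in[0,1/4]$, define the profiles
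$$\varphi_0=\chi,\qquad\varphi_1(x)=(x_1-\tfrac12)\chi(x),\qquad\varphi_2(x)=\big((x_1-\tfrac12)^2-\zeta^2\big)\chi(x).$$
Given a profile $\varphi$ and an integer $J\ge1$, put $M=J^D$ and
$$f_\omega(x)=\theta\sum_{j\in\{0,\dots,J-1\}^D}\omega_j\,\varphi(Jx-j),\qquad\omega\in\{\pm1\}^M.$$
The bumps have disjoint supports, and the derivatives of the profiles are bounded uniformly in $\zeta$. So there is $c_0\in(0,1/2]$ such that $f_\omega\in\mathcal C_D^\eta$ and $|f_\omega|\le1/2$ whenever $\theta\le c_0J^{-\eta}$, for $\eta\in\{\alpha,\beta,\nu\}$.

In every construction below, treatment is an independent fair coin in both sources, $Y\in\{\pm1\}$, and $Z$ is uniform and independent of the other covariates. The covariate laws do not depend on $\omega$. We take $\mu_1^r=\tau^r=f_\omega$, evaluated at $X^r$ in case (i) and at $U$ otherwise. Unspecified means, heads and discrepancies are zero.

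The bumps will have equal trial norms. Write $\Delta^2=\|f_\omega\|^2$. Two sign variables with means $y,y'\in[-1/2,1/2]$ have divergence at most $\frac43(y-y')^2$. Flipping one $\omega_j$ therefore gives total divergence at most $\frac{16}3(n+N_*)\Delta^2/M$, where $N_*=N/\kappa$ in case (iv) and $N_*=0$ otherwise. Hence (F3) applies if
$$(n+N_*)\Delta^2\le M/12. \tag{10}$$

Given $\hat\tau$, estimate $\omega_j$ by the sign of its inner product with the $j$th bump. By Bessel's inequality, the loss is at least $\Delta^2/M$ times the Hamming error. That error is at most $M$, and its mean is at least $M/4$ for some $\omega$. For this $\omega$,
$$\mathbb P_\omega\big(\|\hat\tau-\tau^r\|^2\ge\Delta^2/8\big)\ge1/8. \tag{11}$$
Below, $c>0$ is a sufficiently small constant.

*Step 3 (Terms without misalignment).* Use $\varphi_0$, let $U$ be uniform, and set $V^*=U$. Then $r_\phi=0$ and $2^{-D}\theta^2\le\Delta^2\le\theta^2$. In the OS, let $V$ be uniform with probability $2/\kappa$ and zero otherwise. Then $\kappa_a\le\kappa$. Note that $f_\omega(0)=0$.

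| Case | Nonzero components | $J$ | $\theta^2/c$ |
|---|---|---|---|
| (i) | $e=f_\omega$ | $\lceil n^{1/(2\nu+p)}\rceil$ | $\min\{\epsilon_r^2,n^{-2\nu/(2\nu+p)}\}$ |
| (ii) | $\delta_1=f_\omega$ | $\lceil n^{1/(2\alpha+d)}\rceil$ | $n^{-2\alpha/(2\alpha+d)}$ |
| (iii) | $g_1=f_\omega$ | $\lceil n^{1/(2\beta+d)}\rceil$ | $\min\{\kappa\epsilon_o^2,n^{-2\beta/(2\beta+d)}\}$ |
| (iv) | $g_1=f_\omega$, $\mu_1^o=f_\omega(V)$ | $\lceil(n+N/\kappa)^{1/(2\beta+d)}\rceil$ | $(n+N/\kappa)^{-2\beta/(2\beta+d)}$ |

In (i), the squared trial gap is at most $\theta^2\le\epsilon_r^2$. In (iii), the squared OS gap is at most $2\theta^2/\kappa\le\epsilon_o^2$. All other gaps vanish. Since $x\le\lceil x\rceil\le2x$ for $x\ge1$, each row satisfies its Hölder constraint and (10). By (11), each entry of the last column is a lower bound up to a constant.

*Step 4 (Alignment terms).* Fix $q\in\{1,2\}$ with $q\le\beta$, and $w>0$. Let $W$ be uniform on the $J^d$ cube centers. Let $\mathbf u$ be the first coordinate vector, and put $h=\min\{w^{1/q},1/(4J)\}$.

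- For $q=1$, set $V^*=W$ and $U=W+h\mathbf u$. Then $r_\phi=b_\phi\le w$ and $v_\phi\le w^2$.
- For $q=2$, set $U=W$ and $V^*=W\pm h\mathbf u$ with an independent fair sign, and take $\zeta=Jh$. Then $b_\phi=0$ and $v_\phi\le w$.

Give $V$ in the OS the law of $V^*$, so that $\kappa_a=2$. Take $g_1=f_\omega$ with profile $\varphi_q$ and $\theta^2=cJ^{-2\beta}$. This head vanishes on the OS support. Thus $\mu_1^o=0$ leaves no sufficiency gap, and the OS law does not depend on $\omega$.

In the trial, $|f_\omega(U)|=\theta(Jh)^q$, so
$$\Delta^2=c\min\{w^2J^{-2(\beta-q)},\ 16^{-q}J^{-2\beta}\}. \tag{12}$$
Choose $J=\lceil\min\{J_1,J_2\}\rceil$, where
$$J_1=(1+nw^2)^{1/(2(\beta-q)+d)},\qquad J_2=n^{1/(2\beta+d)}.$$
If $J\ge J_1$, the first entry in (12) gives $n\Delta^2\le cJ^d$. If $J\ge J_2$, the second does. So (10) holds. Since also $J\le2J_1$ and $J\le2J_2$,
$$\Delta^2\gtrsim\min\{\mathfrak a_q(w),\ n^{-2\beta/(2\beta+d)}\}.$$
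Use $(q,w)=(1,r)$ for $\mathcal P_1$. For $\mathcal P_2$, use $(1,b)$, which is allowed because $b^2\le v$, and $(2,v)$. A zero radius requires no lower bound.

*Step 5 (Assembly).* Case (iv) gives the order $\min\{n^{-2\beta/(2\beta+d)},(\kappa/N)^{2\beta/(2\beta+d)}\}$. For nonnegative numbers, $\min\{x,\sum_iy_i\}\le\sum_i\min\{x,y_i\}$. The largest of these at most six lower bounds is therefore at least a constant multiple of $\mathcal R$. ∎

**Remark 8 (The complexities in (2)).** Take case (ii) with $d=\alpha=1$. Use $\mathcal M_a=\mathcal D_{-1}=\{0\}$, $\mathcal D_1=\mathcal C_1^1$ and $\mathcal D=2\mathcal C_1^1$, viewed as functions of $U$. Then $\tau^r\in\mathcal F$ and $\epsilon_{\rm suff}=r_\phi=0$. By (F2) and Dudley's entropy integral, all the Rademacher complexities are $O(n^{-1/2})$. Read literally with a uniform constant, (2) would give loss $O(1/n)$ with probability $0.9$. By (11), the loss is at least of order $n^{-2/3}$ with probability at least $1/8$ for some law in this family.

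### A.4 Proof of Corollary 3

Taking $k=0$ gives $\Psi_{a,1}(r_\phi)\le4L_\mu^2r_\phi^2$. Also $\mathfrak C_{N/\kappa_a}\le\kappa\,\mathfrak C_N$. This proves part 1.

Total boundedness means $\ell_{1,k}\to0$, so $\mathfrak C_m^{(1)}\to0$ as $m\to\infty$. This proves part 2.

For part 3, write $r=z\,n^{-1/(2\beta+d)}$. Then
$$\mathfrak a_1(r)\le z^{2d/(2\beta-2+d)}\,n^{-2\beta/(2\beta+d)},$$
and the reverse inequality holds up to a factor $2$ when $nr^2\ge1$. That condition holds eventually along any subsequence on which $z$ is bounded away from zero. ∎

### A.5 Proof of Proposition 4

Use Step 4 of Section A.3 with $q=1$ and $w=r>0$, but take $J=\lceil(2K)^{1/d}\rceil$. Then $M\ge2K$, and (12) gives $\Delta^2\ge2c_Kr^2$ for some $c_K>0$.

Draw $\omega$ uniformly. It is independent of the OS, and hence of $(F,\mathcal S)$. Let $P$ be the orthogonal projection onto $\mathcal S$ in the trial $L_2$ space, and let $u_1,\dots,u_M$ be the normalized bumps. The loss is at least $\|({\rm Id}-P)(f_\omega-F)\|^2$. Since the signs are independent and centered,
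$$\mathbb E_\omega\|({\rm Id}-P)(f_\omega-F)\|^2\ge\frac{\Delta^2}M\sum_j\big(1-\|Pu_j\|^2\big)\ge\Delta^2\Big(1-\frac KM\Big)\ge c_Kr^2 .\qquad∎$$

### A.6 Proof of Corollary 5

Affine functions have $[f]_2=0$, and $v_\phi\le4$ on the unit ball. Hence $\Psi_{a,2}(v_\phi)=0$. In part 1, $\mathbb E_r[H^*\mid X^r]=H^r$, so $b_\phi=0$.

For part 2 we use Maurey's sampling argument. Each $\theta$ in the $\ell_1$ ball is the mean of a random vector that is zero or a signed coordinate vector. An average of $J$ independent copies has mean squared error at most $1/J$. So at most $(2d+1)^J$ Euclidean balls of radius $J^{-1/2}$ cover the $\ell_1$ ball.

The Lipschitz constant of $h\mapsto\theta^\top h$ is $|\theta|$. Therefore $\ell_{1,k}^2\lesssim\min\{1,\log(2d)/(1+k)\}$. Take the better of $k=0$ and $k=\lfloor b_\phi\sqrt{n\log(2d)}\rfloor$. ∎

### A.7 Proof of Proposition 6

*Step 1 (Pointwise OS error).* Fix an arm, and condition on all OS covariates and treatments. On a cube $I$, Taylor's theorem gives $g_a=\theta_I^\top\Phi+R_I$, with $|\theta_I|\lesssim1$ and $|R_I|\lesssim J^{-\beta}$. Because $\epsilon_o=0$, the errors $\xi_i=Y_i-g_a(V_i)$ are independent and centered, with variance at most $1$. The ridge coefficient $\hat\theta_I$ satisfies
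$$G_I(\hat\theta_I-\theta_I)=-\theta_I+\sum_i\Phi(V_i)R_I(V_i)+\sum_i\Phi(V_i)\xi_i .$$
In the norm $z\mapsto(z^\top G_I^{-1}z)^{1/2}$, the three terms have mean squares at most $C$, $CN_IJ^{-2\beta}$ and $D_0$. By Cauchy–Schwarz, for every $x$,
$$\mathbb E\big[(\hat g_a(x)-g_a(x))^2\mid\text{OS design}\big]\lesssim\sigma_a(x)+J^{-2\beta}. \tag{13}$$

*Step 2 (Average score).* Draw a fresh OS unit $(V_0,A_0)$, and let $\sigma_a^+$ be the score computed from all $N+1$ units. Suppose $A_0=a$. By the Sherman–Morrison formula, adding the unit changes $z=\Phi(V_0)^\top G_I^{-1}\Phi(V_0)\le D_0$ to $z/(1+z)$. Thus $\sigma_a(V_0)\le(1+D_0)\sigma_a^+(V_0)$.

Within each cube, the in-sample values of this quadratic form sum to at most $D_0$. By overlap and exchangeability,
$$\mathbb E\,\sigma_a(V^*)\le\frac{\kappa(1+D_0)}{N+1}\,\mathbb E\sum_{i=0}^N\mathbf 1\{A_i=a\}\sigma_a^+(V_i)\lesssim\kappa\Big(\frac{J^d}N+J^{-2\beta}\Big). \tag{14}$$

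*Step 3 (Increments).* Let $\eta_j$ be the hat functions, and let $p_j$ be the Taylor polynomial of $g_a$ of degree $\lceil\beta\rceil-1$ at the $j$th node. Put $c_a=\sum_j\eta_jp_j\in\mathcal S_K$, so that $g_a-c_a=\sum_j\eta_j(g_a-p_j)$.

Almost everywhere on the support of $\eta_j$, we have $|\nabla\eta_j|\lesssim K$, $|g_a-p_j|\lesssim K^{-\beta}$ and $|\nabla(g_a-p_j)|\lesssim K^{1-\beta}$. The supports have bounded overlap, so $[g_a-c_a]_1\lesssim K^{1-\beta}$.

Write $T=T_a(U)$, which does not depend on OS outcomes. Then
$$\hat g_a(T)+c_a(U)-c_a(T)-g_a(U)=(\hat g_a-g_a)(T)+(c_a-g_a)(U)-(c_a-g_a)(T).$$
By (13), the mean square of this error over the OS outcomes is at most a constant times
$$\sigma_a(T)+K^{2-2\beta}|U-T|^2+J^{-2\beta}\le\sigma_a(V^*)+K^{2-2\beta}|U-V^*|^2+J^{-2\beta}+1/n .$$
The inequality is the definition of $T_a$. By (14), the expectation of the right side is at most a constant times $\kappa N^{-2\beta/(2\beta+d)}+\mathfrak a_1(r)+1/n$.

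*Step 4 (Assembly).* Condition on the OS and apply (F4) with $B=4$, together with (1). The increments contribute dimension $O(K^d)$, and $K^d/n\lesssim\mathfrak a_1(r)+1/n$.

Piecewise polynomials on $\lceil n^{1/(2\eta+D)}\rceil^D$ cubes approximate $\mathcal C_D^\eta$ with squared error $O(n^{-2\eta/(2\eta+D)})$. Their dimension divided by $n$ has the same order. This handles $\delta_1-\delta_{-1}$, the residual $e$, and the trial-only branch. Omitting the features for $e$ costs $O(\epsilon_r^2)$. The total is at most $C\kappa\mathcal R$.

Finally, the matching objective is $O(NJ)$-Lipschitz on each cube. A search over a grid of mesh $c/(nNJ)$ in each cube finds $T_a(x)$ to the required accuracy. All other operations are linear algebra of polynomial size. ∎
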